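# Rateless Model Broadcast at the Harmonic-Mean Capacity in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin et al. recently bounded the error of nonconvex federated learning (FL) over a noisy downlink by the mean-square model distortion, taken over all clients and all rounds. A design based on this bound serves every client in every round and so runs at the capacity of the weakest link. We prove a stronger convergence theorem under the same assumptions. It implies their bound, its error floor is exactly minimax for every profile of client distortions, and it lets weak clients skip most transmissions. Between transmissions, a client extrapolates the server model and corrects its gradient with one sampled past error. The resulting errors at different time scales are almost orthogonal. Consequently, the downlink airtime is governed by a trimmed harmonic mean of the client capacities instead of their minimum. With $K$ clients, the accuracy reached in a given airtime is optimal among all randomized multicast schemes, up to a factor $O((\log\log K)^{3/2})$.

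## I. Introduction

Federated learning trains one model on data that remain with $K$ clients [2]. Each round starts with a download of the current model, and wireless clients decode it at different speeds and with different accuracy. Qin, Jin, Huang, Xiao and Chen [1] designed a Raptor-coded broadcast for this step. Their design rests on [1, Theorem 1]: for $R$ rounds of $E$ local steps with $\eta\le 1/(\sqrt{24}LE)$,

$$
\frac1{RE}\sum_{r,e}\mathbb E\|\nabla f(\tilde w_{r,e})\|^2\le\frac{4\Delta}{\eta RE}+\frac{8L^2}{R}\sum_r\frac1K\sum_k\mathbb E(\delta_r^k)^2+8\eta^2L^2E^2(3\sigma_G^2+\sigma_L^2)+\frac{2L\eta\sigma_L^2}{K}.\tag{1}
$$

Here $\tilde w_{r,e}$ is the virtual server model, and $\delta_r^k$ is the distance between the server model and the copy from which client $k$ starts round $r$.

This bound is pessimistic about unequal channels in two ways. *First*, it squares the distortions before averaging over clients, so one poor link can dominate the error floor. *Second*, it charges each client in each round. The design of [1] therefore waits for the worst client every time, although a rateless code lets the others finish much earlier. This leads to two questions.

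***RQ1:*** *What is the smallest error floor that a given profile of client distortions allows?*

***RQ2:*** *How often must each client receive the model, and which statistic of the capacities then sets the training time?*

We answer both through one convergence theorem. Our contributions are the following.

- We prove a bound for arbitrary aggregation weights, distortions and dyadic reception periods (Theorem 1). Applied to the algorithm of [1], it improves every term of (1) (Corollary 1).
- We show that its floor is exactly minimax, including the constant, and is given by a water-filling rule (Theorem 2).
- We give a rateless scheme whose airtime depends on the harmonic mean of the capacities (Theorem 3). It needs only the ranking of the links, and it can save a factor $K^{1-o(1)}$ over serving all clients equally.
- We prove a converse for every capacity profile, matching up to $O((\log\log K)^{3/2})$ (Theorem 4).

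Section II discusses earlier work and Section III sets up the model. Section IV contains the convergence analysis and Section V the broadcast design. Section VI compares the guarantees, and Section VII concludes. Table I lists the main symbols.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $K,\ R,\ d$ | Number of clients, rounds and model weights |
| $E$ | Minibatch size (number of local steps in [1]) |
| $\Delta$ | Upper bound on $f(w_0)-\inf f$ |
| $L,\ \sigma_L^2,\ \sigma_G^2$ | Smoothness, gradient variance, dissimilarity |
| $p_k,\ m_k,\ C_k$ | Weight, reception period and capacity of client $k$ |
| $\delta_r^k$ | Distortion at client $k$ in round $r$ |

## II. Related Work

**Noisy and compressed downlinks.** In [3] and [4], the convergence of FL is analyzed in terms of the downlink noise level. In [5], differential coding on two time scales protects the broadcast against decoding failures. In [6], clients filter noisy broadcasts through a local model estimate.

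Under smoothness alone, the best published downlink cost we know for reaching $\mathbb E\|\nabla f\|^2\le\epsilon$ is of order $dL\Delta/\epsilon$ coordinates, delivered to every client [7], [8]. The lower bounds of [8]–[10] support this cost for equal links and specified compressors, and [9] reduces it under an additional similarity assumption. On unequal links, delivering this much to every client takes a time set by the minimum capacity.

**Stale gradients.** In [11], clients with small smoothness constants communicate less often. In [12], the leading stochastic term depends on the mean inactivity of the clients, assuming Lipschitz Hessians and bounded noise. The recent asynchronous methods of [13] and [14] have the mean computation time in the stochastic term, but keep the largest one in the $L\Delta/\epsilon$ term. Those two works charge for gradient evaluations. We charge for model receptions, so a client can keep computing between them.

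**Techniques.** Our descent step is the usual one for biased gradients [15], and the $\chi^2$ cost of reweighting appears in [16]. The error-free terms of Corollary 1 have the known orders [17]. Extrapolation between slow updates comes from multirate integration [18]. The correction combines error feedback [19] with a sampled gradient difference [20]. Lemmas 1 and 2 use square-function and almost-orthogonality arguments from harmonic analysis [21]. The converse uses hidden chains [22], the alternation of links between two parties [23], and a smooth gate in the spirit of [24].

To our knowledge, neither the exact floor for unequal distortions nor the optimal airtime for unequal capacities has been determined before.

## III. System Model and Preliminaries

This section describes the learning problem, the cost of rateless transmission, and the update rule.

### A. FL with an Unreliable Downlink

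The goal is a stationary point of $f=\frac1K\sum_{k=1}^Kf_k$ on $\mathbb R^d$, where client $k$ can evaluate stochastic gradients of $f_k$. All parties know the initial model $w_0$, and $f(w_0)-\inf f\le\Delta$. As in [1], the uplink is error-free and shared randomness is available.

### B. Rateless Multicast

We order the clients by capacity, $0<C_1\le\dots\le C_K$. For the Gilbert–Elliott channel of [1], $C_k$ is the good-state capacity times the stationary probability of the good state.

We assume an ideal rateless code, with which client $k$ decodes $B$ bits after $B/C_k$ channel uses. A message addressed to a set $\mathcal K$ therefore costs $B/\min_{k\in\mathcal K}C_k$. As in [1], each message carries at least one bit per weight, so $B\ge d$. The *airtime* is the total cost of all messages.

In a general *multicast scheme*, the server chooses messages and addressees adaptively and finally outputs a point $\hat w$. At the start, and after each message addressed to it, a client evaluates gradients at adaptively chosen points and uploads anything it likes. Its actions depend only on those messages, its own evaluations and the shared randomness.

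### C. Predictive Updates

Fix weights $p_k\ge0$ with $\sum_kp_k=1$ and periods $m_k\in\{1,2,4,\dots\}$. The clients with $m_k=2^j$ form *tier* $j$. Put $w_r=w_0$ for $r<0$. For round $r$, let $s=2^j\lfloor r/2^j\rfloor$ and define the prediction

$$
y_r^j=w_s+\frac{r-s}{2^j}\,(w_s-w_{s-2^j}).\tag{2}
$$

At round $s$, an index $\tau$ is drawn uniformly from $\{s-2^j,\dots,s-1\}$, independently of the past and of the other tiers. We write $\tau(j,r)$ for the index in force at round $r$. The server sends $w_s$ and $w_\tau$ to tier $j$, which then receives nothing until round $s+2^j$. No message is needed at $s=0$.

In round $r$, a client $k$ of tier $j$ uploads $g_r^k$ and the server updates its model:

$$
g_r^k=G_k(y_r^j)+G_k(w_\tau)-G_k(y_\tau^j),\qquad w_{r+1}=w_r-\eta\sum_kp_kg_r^k.\tag{3}
$$

Each $G_k(x)$ is the mean of $E$ fresh stochastic gradients of $f_k$, evaluated at the client's *distorted copy* of $x$. In tier 0 we have $y_r^0=w_r$, and the last two terms of $g_r^k$ are omitted.

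Let $\delta_r^k$ be the sum of the distances between these one or three points and their copies. The distortions may be biased and may depend on the history in any way.

## IV. Convergence Analysis with Noisy and Intermittent Broadcast

In this section we analyze (3) under the four assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients).** Given the history before it is drawn, a stochastic gradient of client $k$ at $x$ has mean $\nabla f_k(x)$.

**Assumption 3 (Bounded variance).** Its conditional variance is at most $\sigma_L^2$, and the noises of different clients are conditionally uncorrelated.

**Assumption 4 (Bounded dissimilarity).** For all $w$, $\frac1K\sum_k\|\nabla f_k(w)-\nabla f(w)\|^2\le\sigma_G^2$.

Let $a_j$ be the total weight of tier $j$, and let $b_j=2^ja_j$. The schedule enters the analysis through

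$$
\mu=\max_{j\ge1}b_j,\qquad \bar m=\sum_{j\ge1}b_j,\qquad \Lambda=\mu\sqrt{1+\ln(\bar m/\mu)},\tag{4}
$$

with $\Lambda=0$ when $\mu=0$. We extend the trajectory by $w_r=w_R$ for $r>R$.

The first lemma says that a trajectory cannot be hard to predict at many time scales at once.

**Lemma 1.** *Every trajectory satisfies*

$$
\sum_{j\ge1}4^{-j}\sum_{r\in\mathbb Z}\|w_r-y_r^j\|^2\le64\sum_{r=0}^{R-1}\|w_{r+1}-w_r\|^2.
$$

See Appendix A for the proof.

Define the gradient error that prediction causes in tier $j$ by

$$
z_r^j=\sum_{k:\,m_k=2^j}p_k\big(\nabla f_k(w_r)-\nabla f_k(y_r^j)\big).
$$

The errors of different tiers could all point in one direction. The second lemma shows that they cannot add up in this way once the sampled corrections are subtracted.

**Lemma 2.** *Under Assumption 1,*

$$
\sum_{r=0}^{R-1}\mathbb E\Big\|\sum_{j\ge1}\big(z_r^j-z^j_{\tau(j,r)}\big)\Big\|^2\le(50L\Lambda)^2\sum_{r=0}^{R-1}\mathbb E\|w_{r+1}-w_r\|^2.
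$$

See Appendix B for the proof.

To state the main result, put $\chi=(K\sum_kp_k^2-1)^{1/2}$ and

$$
D^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\Big(L\sum_kp_k\delta_r^k+\sigma_G\chi\Big)^2,\qquad
\sigma^2=\frac{\sigma_L^2}{E}\Big(\sum_{k:\,m_k=1}p_k^2+3\sum_{k:\,m_k>1}p_k^2\Big).
$$

**Theorem 1 (Convergence with noisy and intermittent broadcast).** *Let Assumptions 1–4 hold and put $\kappa=50\eta L\Lambda$. If $\eta L+2\kappa\le1$, then*

$$
\Gamma^2:=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w_r)\|^2\le\frac{2\Delta}{\eta R}+(1+\kappa)D^2+(\eta L+2\kappa)\sigma^2.\tag{5}
$$

*Moreover,*

$$
\Big(\frac1R\sum_{r=0}^{R-1}\mathbb E\|w_{r+1}-w_r\|^2\Big)^{1/2}\le2\eta(\Gamma+D+\sigma).\tag{6}
$$

*For uniform weights, $\chi=0$ and Assumption 4 is not needed.*

Treating client drift as part of the distortion gives a stronger form of (1).

**Corollary 1.** *For the algorithm of [1] with $\eta\le1/(\sqrt{24}LE)$, the left side of (1) is at most*

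$$
\frac{2\Delta}{\eta RE}+\frac{7L^2}{R}\sum_r\mathbb E\Big(\frac1K\sum_k\delta_r^k\Big)^2+7\eta^2L^2\big(E^2\sigma_G^2+E\sigma_L^2\big)+\frac{L\eta\sigma_L^2}{K}.
$$

Appendix C proves both statements.

**Remark 1 (Dependence on the periods).** Without noise or distortion, (5) gives the rate $O((1+\Lambda)L\Delta/R)$. We have $\Lambda\le\bar m$, so $\Lambda$ never exceeds the mean period.

For uniform weights, the tiers with $2^j\le\mu$ contribute at most $\mu$ to $\bar m$, and every other nonempty tier has $\mu<2^j\le K\mu$. Hence $\bar m\le(2+\log_2K)\mu$ and $\Lambda=O(\mu\sqrt{\log\log K})$. The last paragraph of Appendix F shows that no scheme with these periods beats the order $\mu L\Delta/R$ for large $R$ and $d$.

We now answer RQ1. Suppose that the distortion at client $k$ is bounded by $\delta_k>0$, and that $\sigma_G>0$. Let $\theta$ be the largest number in $[0,L\max_k\delta_k]$ for which the $K$ values $\min\{L\delta_k,\theta\}$ have variance at most $\sigma_G^2$. Define

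$$
\Phi=\frac1K\sum_k\min\{L\delta_k,\theta\}.
$$

**Theorem 2 (Exact error floor).**

*(a) With all periods equal to one, suitable weights give $\Gamma^2\le\frac{2\Delta}{\eta R}+\eta L\sigma^2+\Phi^2$ for every $\eta\le1/L$.*

*(b) Suppose that client $k$, when sent $x$, returns only $\nabla f_k(x')$, where the channel picks $x'$ with $\|x'-x\|\le\delta_k$. Let $\Delta\ge\frac LK\sum_k\delta_k^2$, let $0\le\Phi'<\Phi$, and let $d$ be large enough. For every randomized server, using any number of rounds, there are losses satisfying Assumptions 1 and 4 and a channel for which $\mathbb E\|\nabla f(\hat w)\|^2\ge\Phi'^2$.*

See Appendix D for the proof.

## V. Rateless Broadcast at the Harmonic-Mean Capacity

In this section we turn Theorem 1 into a transmission scheme and show that it is nearly optimal. Let $K\ge2$, $M=\min\{L\Delta,\sigma_G^2\}$ and $0<\epsilon\le M/4$. Define

$$
N_\epsilon=\frac{dL\Delta}{\epsilon}\,H,\qquad H=\frac1K\sum_{k>K\epsilon/M}\frac1{C_k}.\tag{7}
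$$

Up to a factor of at most $4/3$, $1/H$ is the harmonic mean of the capacities after the weakest $\epsilon/M$ fraction is removed. Put $J=1+\lfloor\log_2K\rfloor$ and $\lambda=\sqrt{1+\ln J}$.

### A. System Overview

**(1) Weights and periods.** The clients with $k\le2K\epsilon/\sigma_G^2$ get weight zero and are never served. The others get equal weights and the periods $m_k=2^{\lfloor\log_2(K/k)\rfloor}$.

**(2) Quantization.** Models sent to tier $j$ are rounded to the lattice $w_0+(2\theta_j/\sqrt d)\mathbb Z^d$, where $\theta_j=2^j\sqrt\epsilon/(LJ)$. The rounding error has norm at most $\theta_j$. Clients evaluate (2) on the rounded models, of which they store four.

**(3) Coding.** The rounded $w_s$ and $w_\tau$ are described by their integer offsets from the rounded $w_{s-2^j}$. A sign bit and the Elias gamma code [25] represent an integer $n$ with at most $2+2\log_2(1+|n|)$ bits. The result is multicast to tier $j$.

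**(4) Training.** The server runs (3) with

$$
\eta=\frac1{201\lambda L},\qquad E=\max\Big\{1,\Big\lceil\frac{6\sigma_L^2}{K\epsilon}\Big\rceil\Big\},\qquad R=\Big\lceil\frac{c_0L\Delta}{\lambda^2\epsilon}\Big\rceil,
$$

where $c_0\le1/4$ is a small absolute constant. It outputs $\hat w$ chosen uniformly from $w_0,\dots,w_{R-1}$.

### B. Achievable Airtime

**Theorem 3.** *Under Assumptions 1–4, this scheme has expected airtime at most $N_\epsilon$ and satisfies $\mathbb E\|\nabla f(\hat w)\|^2=O(\lambda^3\epsilon)$. Each client uses $O\big((1+\frac{\sigma_L^2}{K\epsilon})\frac{L\Delta}{\epsilon}\big)$ stochastic gradients. The implied constants are absolute.*

*Proof.* We first bound the error. The number $n$ of dropped clients is at most $K/2$. Therefore $p_k\le2/K$, $\sigma^2\le\epsilon$, and $\sigma_G^2\chi^2=\sigma_G^2n/(K-n)\le4\epsilon$.

The members of tier $j$ satisfy $K2^{-j-1}<k\le K2^{-j}$, where $0\le j<J$. So $b_j\le2$ and $\Lambda\le2\lambda$, and the step-size condition of Theorem 1 holds.

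A prediction formed from rounded models is within $3\theta_j$ of (2), so $\delta_r^k\le7\theta_j$. It follows that

$$
D\le7L\sum_ja_j\theta_j+2\sqrt\epsilon\le16\sqrt\epsilon.
$$

By (5), $\Gamma^2=O(\lambda^3\epsilon/c_0)$.

Next we bound the message lengths. Let $\ell$ be the length of the server's path between rounds $s-2^j$ and $s$. Each offset vector has Euclidean norm at most $\sqrt d\,(1+\ell/(2\theta_j))$. By concavity of the logarithm, the message has at most $4d\log_2(4+\ell/\theta_j)$ bits.

A tier that is ever served receives $\lfloor(R-1)/2^j\rfloor\ge R/2^{j+1}$ messages. By (6), the expected value of $\ell$, averaged over these messages, is at most

$$
2^{j+2}\eta(\Gamma+D+\sigma)=O\big(\theta_jJ\sqrt{\lambda/c_0}\big).
$$

Jensen's inequality then bounds the mean message length by $O(d\lambda^2\ln(1/c_0))$.

Finally we sum over the tiers. Let $k_j$ be the weakest member of a served tier $j$. Since $2^j\le R-1<L\Delta/(4\epsilon)$, we have $k_j>2K\epsilon/(L\Delta)$. This client was not dropped, so $k_j>2K\epsilon/M$. Also,

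$$
\frac{2^{-j}}{C_{k_j}}\le\frac{2k_j}{KC_{k_j}}\le\frac4K\sum_{k_j/2<k\le k_j}\frac1{C_k}.
$$

Each $k$ occurs in at most two of these sums, so $\sum_j2^{-j}/C_{k_j}\le8H$. The expected airtime is therefore at most

$$
8H(R-1)\cdot O\big(d\lambda^2\ln(1/c_0)\big)=O\big(c_0\ln(1/c_0)\big)N_\epsilon.
$$

This is at most $N_\epsilon$ when $c_0$ is small enough. ∎

### C. Converse

**Theorem 4.** *There are absolute constants $c,c'>0$ with the following property. Let $Q\ge1$ and $d\ge c'\frac{L\Delta}{\epsilon}\ln\frac{QL\Delta}{\epsilon}$. Consider any randomized multicast scheme that, on every instance, makes at most $Q$ gradient evaluations and has expected airtime at most $N_\epsilon$. Then*

$$
\mathbb E\|\nabla f(\hat w)\|^2\ge c\,\epsilon
$$

*on some instance with exact gradients that satisfies Assumptions 1–4.*

Appendices E and F contain the proof. Together, Theorems 3 and 4 answer RQ2: in high dimension, the best error achievable in airtime $N_\epsilon$ lies between $c\epsilon$ and $O(\lambda^3\epsilon)$.

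## VI. Performance Comparison

Our comparison is analytical. Table II evaluates the guarantees on three heterogeneous profiles.

**Table II. Guarantees on heterogeneous links**

| Profile and quantity | Earlier guarantee | This paper | Lower bound |
|---|---|---|---|
| One distortion $\delta$, the others tending to 0: error floor | $8L^2\delta^2/K$ [1] | $\min\{L^2\delta^2/K^2,\ \sigma_G^2/(K-1)\}$ | The same |
| Periods $m_k\approx K/k$: coefficient of $L\Delta/R$ | Order $K$, from bounds in the largest delay | $O(\sqrt{\log\log K})$ | $\Omega(1)$ |
| Capacities $C_k=k/K$: airtime for small error $\epsilon$, in units of $dL\Delta/\epsilon$ | Order $K$ or more [1], [7], [8] | $O(\log K\,(\log\log K)^{3/2})$ | $\Omega(\log K)$ |

In the second row the mean period is of order $\log K$, so Theorem 1 also improves on any bound proportional to the mean delay. The third row uses Theorems 3 and 4 with $\epsilon$ rescaled.

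## VII. Conclusion

We strengthened the convergence theorem of [1] under its own assumptions. The new bound has the exact minimax floor for unequal distortions, and it allows weak clients to be served rarely. With rateless multicast, the harmonic mean of the capacities then takes the place of their minimum.

Three limitations remain. The factor $(\log\log K)^{3/2}$ between Theorems 3 and 4 is open. The converse in Theorem 2 concerns worst-case distortions and clients that report a gradient at the decoded model. Theorem 4 does not cover messages shorter than $d$ bits, or schemes in which clients exploit transmissions addressed to others.

## Appendix

### A. Proof of Lemma 1

For a sequence $x=(x_r)_{r\in\mathbb Z}$ of vectors, write $\|x\|^2=\sum_r\|x_r\|^2$. A *$j$-block* is a set $\{n2^j,\dots,(n+1)2^j-1\}$ with $n\in\mathbb Z$. We use three operators, each of norm at most one:

- $A_j$ replaces each entry by the mean over its own $j$-block.
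- $B_j$ replaces each entry by the mean over the preceding $j$-block.
- $(U_jx)_r=2^{-j}\sum_{t=s}^{r-1}x_t$, where $s$ is the first index of the $j$-block of $r$.

Let $v_r=w_{r+1}-w_r$. By (2),

$$
2^{-j}(w-y^j)=W_jv,\qquad W_j=U_j(I-B_j),\qquad\|W_j\|\le2.\tag{8}
$$

Since $v$ has finite support, it has the orthogonal Haar expansion $v=\sum_{i\ge0}v^{(i)}$ with $v^{(i)}=(A_i-A_{i+1})v$. On each $(i+1)$-block, $v^{(i)}$ equals some vector on the first half and its negative on the second.

If $i<j$, then $B_jv^{(i)}=0$, and the partial sum in $(U_jv^{(i)})_r$ has norm at most $2^i\|v_r^{(i)}\|$. Hence $\|W_jv^{(i)}\|\le2^{i-j}\|v^{(i)}\|$.

If $i\ge j$, then $(I-B_j)v^{(i)}$ vanishes except on the first $2^j$ positions of each $i$-block. There it equals the difference of two consecutive block values. Hence $\|W_jv^{(i)}\|\le2\cdot2^{(j-i)/2}\|v^{(i)}\|$.

The triangle inequality and Young's convolution inequality now give

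$$
\Big(\sum_{j\ge1}\|W_jv\|^2\Big)^{1/2}\le\Big(\sum_{n\ge1}2^{-n}+2\sum_{n\ge0}2^{-n/2}\Big)\|v\|\le8\|v\|.\qquad∎
$$

### B. Proof of Lemma 2

We may assume $\mu>0$ and $\mathbb E\|v\|^2<\infty$. Smoothness and (8) give $\|z^j\|\le Lb_j\|W_jv\|$. With Lemma 1, this yields

$$
\|z^j\|\le2Lb_j\|v\|,\qquad\sum_j\|z^j\|^2\le64L^2\mu^2\|v\|^2.\tag{9}
$$

Write $z_r^j-z^j_{\tau(j,r)}=u_r^j-\xi_r^j$, where $u^j=(I-B_j)z^j$ and $\xi_r^j=z^j_{\tau(j,r)}-(B_jz^j)_r$.

*Step 1: the sampling errors.* Fix $r$. When $\tau(j,r)$ is drawn, $z^j$ is already determined on the preceding $j$-block. So $\xi_r^j$ has conditional mean zero, and its conditional second moment is at most the mean of $\|z_t^j\|^2$ over that block.

Ordering the draws in time, with ties broken arbitrarily, shows that the $\xi_r^j$ for different $j$ are orthogonal. Summing over $r$ and using (9),

$$
\sum_{r=0}^{R-1}\mathbb E\Big\|\sum_j\xi_r^j\Big\|^2\le64L^2\mu^2\,\mathbb E\|v\|^2.\tag{10}
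$$

*Step 2: $u^j$ varies slowly.* For a block $P$, let $V_P(x)=\sum_{t\in P}\|x_{t+1}-x_t\|$. Let $P_n$ be the $n$-th $j$-block and put $\ell_n=V_{P_n}(w)$. Then $\sum_n\ell_n^2\le2^j\|v\|^2$.

By (2), $V_{P_n}(y^j)\le\ell_n+2\ell_{n-1}$, and $\|w_r-y_r^j\|\le\ell_n+\ell_{n-1}$ for $r\in P_n$. Smoothness gives

$$
V_{P_n}(z^j)\le2La_j(\ell_n+\ell_{n-1}),\qquad V_{P_n}(B_jz^j)\le La_j(\ell_n+2\ell_{n-1}+\ell_{n-2}).
$$

The second bound holds because $V_{P_n}(B_jz^j)$ is the distance between the means of $z^j$ over $P_n$ and $P_{n-1}$. Adding the two bounds,

$$
\Big(\sum_nV_{P_n}(u^j)^2\Big)^{1/2}\le8La_j2^{j/2}\|v\|.\tag{11}
$$

*Step 3: distant tiers are almost orthogonal.* Let $i<j$. The adjoint $B_i^*$ takes the mean over the *next* $i$-block. If $r$ lies in the $i$-block $P$, followed by $P'$, then $\|((I-B_i^*)x)_r\|\le V_P(x)+V_{P'}(x)$. Each $j$-block is a union of $i$-blocks, so

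$$
\|(I-B_i^*)x\|^2\le4\cdot2^i\sum_{i\text{-blocks }P}V_P(x)^2\le4\cdot2^i\sum_nV_{P_n}(x)^2.
$$

Taking $x=u^j$ and using (9) and (11),

$$
|\langle u^i,u^j\rangle|=|\langle z^i,(I-B_i^*)u^j\rangle|\le32L^2b_ib_j2^{-(j-i)/2}\|v\|^2.\tag{12}
$$

*Step 4: summation.* Let $S=1+\lfloor2\log_2(\bar m/\mu)\rfloor$, so that $2^{-S/2}\le\mu/\bar m$. Expand $\|\sum_ju^j\|^2$ into inner products. By (9), the pairs with $|i-j|<S$ contribute at most

$$
(2S-1)\sum_j\|u^j\|^2\le256(2S-1)L^2\mu^2\|v\|^2.
$$

By (12), the other pairs contribute at most

$$
64L^2\bar m\mu\,\frac{2^{-S/2}}{1-2^{-1/2}}\|v\|^2\le219L^2\mu^2\|v\|^2.
$$

Thus, on every sample path,

$$
\Big\|\sum_ju^j\Big\|^2\le\big(475+1478\ln(\bar m/\mu)\big)L^2\mu^2\|v\|^2\le(39L\Lambda)^2\|v\|^2.
$$

Since $\mu\le\Lambda$, Minkowski's inequality and (10) prove the lemma with the constant $39+8\le50$. ∎

### C. Proofs of Theorem 1 and Corollary 1

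*Theorem 1.* We may assume $D<\infty$, in which case all iterates are square-integrable by induction. Let $\bar g_r$ be the conditional mean of $\sum_kp_kg_r^k$, given the history and the points used in round $r$. By Assumptions 2 and 3, the conditional variance is at most $\sigma^2$. Put

$$
Y^2=\frac1R\sum_r\mathbb E\|\bar g_r\|^2,\qquad X^2=Y^2+\sigma^2.
$$

Then $\frac1R\mathbb E\|v\|^2\le\eta^2X^2$.

If the copies were exact, $\bar g_r$ would equal $\sum_kp_k\nabla f_k(w_r)-\sum_{j\ge1}(z_r^j-z^j_{\tau(j,r)})$. The distortions change this by at most $L\sum_kp_k\delta_r^k$. By the Cauchy–Schwarz inequality and Assumption 4,

$$
\Big\|\sum_kp_k\nabla f_k-\nabla f\Big\|=\Big\|\sum_k\big(p_k-\tfrac1K\big)(\nabla f_k-\nabla f)\Big\|\le\sigma_G\chi.
$$

Lemma 2 and Minkowski's inequality therefore give

$$
\Big(\frac1R\sum_r\mathbb E\|\nabla f(w_r)-\bar g_r\|^2\Big)^{1/2}\le D+\kappa X.\tag{13}
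$$

By smoothness,

$$
\mathbb Ef(w_{r+1})\le\mathbb Ef(w_r)-\eta\,\mathbb E\langle\nabla f(w_r),\bar g_r\rangle+\frac{L\eta^2}{2}\big(\mathbb E\|\bar g_r\|^2+\sigma^2\big).
$$

Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, sum over $r$, and apply (13):

$$
\Gamma^2\le\frac{2\Delta}{\eta R}+(D+\kappa X)^2-(1-\eta L)Y^2+\eta L\sigma^2.
$$

Since $\kappa\le1/2$, we have $(D+\kappa X)^2\le(1+\kappa)D^2+2\kappa(Y^2+\sigma^2)$. The condition $2\kappa\le1-\eta L$ then gives (5).

By (13) again, $X\le Y+\sigma\le\Gamma+D+X/2+\sigma$, which gives (6). ∎

*Corollary 1.* In [1], client $k$ updates $w^k_{r,e+1}=w^k_{r,e}-\eta g^k_{r,e}$. The virtual model follows $\tilde w_{r,e+1}=\tilde w_{r,e}-\eta\bar g_{r,e}$, where $\bar g_{r,e}$ is the client average and $\tilde w_{r+1,0}=\tilde w_{r,E}$.

This is (3) with $RE$ rounds, batch size one, unit periods, uniform weights and distortions $\|w^k_{r,e}-\tilde w_{r,e}\|$. Define

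$$
Z_{r,e}^2=\mathbb E\Big(\frac1K\sum_k\|w^k_{r,e}-\tilde w_{r,e}\|\Big)^2.
$$

Theorem 1 bounds the left side of (1) by

$$
\frac{2\Delta}{\eta RE}+\frac{L\eta\sigma_L^2}{K}+\frac{L^2}{RE}\sum_{r,e}Z_{r,e}^2.
$$

Each local step changes $w^k_{r,e}-\tilde w_{r,e}$ by $-\eta(g^k_{r,e}-\bar g_{r,e})$. Split $g^k_{r,e}-\bar g_{r,e}$ into three parts:

- The difference $\nabla f_k(w^k_{r,e})-\nabla f_k(\tilde w_{r,e})$, minus its client average. Its mean norm over clients is at most $2L$ times the mean distortion.
- The term $\nabla f_k(\tilde w_{r,e})-\nabla f(\tilde w_{r,e})$. Its mean norm is at most $\sigma_G$.
- The gradient noise, minus its client average. Its sum over at most $E$ steps has second moment at most $E\sigma_L^2$, averaged over clients.

Minkowski's inequality gives

$$
Z_{r,e}\le Z_{r,0}+\eta E\sigma_G+\eta\sqrt E\sigma_L+2\eta L\sum_{t<e}Z_{r,t}.
$$

By induction, $Z_{r,e}\le(1+2\eta L)^e(Z_{r,0}+\eta E\sigma_G+\eta\sqrt E\sigma_L)$. Squaring and using $3\exp(4/\sqrt{24})<7$ completes the proof. ∎

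### D. Proof of Theorem 2

Put $h_k=\min\{L\delta_k,\theta\}$, so that $\Phi$ is the mean of the $h_k$.

*(a)* If $\theta=L\max_k\delta_k$, uniform weights give $D\le\Phi$. Otherwise the variance of the $h_k$ equals $\sigma_G^2$ by continuity, and so $\theta>\Phi$. Take

$$
p_k=\frac{\theta-h_k}{K(\theta-\Phi)}.
$$

These weights sum to one and vanish unless $h_k=L\delta_k$. Since $p_k-\frac1K=\frac{\Phi-h_k}{K(\theta-\Phi)}$, we obtain

$$
\chi=\frac{\sigma_G}{\theta-\Phi},\qquad L\sum_kp_k\delta_k=\Phi-\frac{\sigma_G^2}{\theta-\Phi}.
$$

Again $D\le\Phi$. Now apply Theorem 1 with $\kappa=0$.

*(b)* Take $w_0=0$. Fix $\xi\in(0,1)$, then a small $\iota>0$, and then $\nu\in(0,L/2)$, so that for all $k$

$$
(1-\xi)h_k+4\iota\le(L-\nu)\delta_k,\qquad\nu\delta_k\le\iota,\qquad \frac{h_k^2/2+\iota^2}{L-\nu}\le L\delta_k^2.
$$

Let $\phi$ be the 1-Lipschitz function that is the identity on $[-\iota,\infty)$ and continues to the left as a triangle wave with slopes $\pm1$ and range $[-\iota,\iota]$. For a unit vector $u$, define

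$$
f_k(x)=\frac\nu2\|x\|^2+\psi_k(\langle u,x\rangle),\qquad\psi_k(0)=0,\quad\psi_k'(s)=\phi\big((1-\xi)h_k-(L-\nu)|s|\big).
$$

Each $f_k$ is $L$-smooth. For fixed $s$, $\psi_k'(s)$ is a 1-Lipschitz function of $h_k$, so its variance over $k$ is at most $\sigma_G^2$. Also $|\psi_k|\le(h_k^2/2+\iota^2)/(L-\nu)\le L\delta_k^2$, so $f(0)-\inf f\le\Delta$.

Fix any $s$ and move from it a distance $\delta_k$ away from the origin. The argument of $\phi$ then sweeps a full period of the triangle wave, so $\psi_k'$ takes both values $\pm\iota$. Since $\nu\delta_k\le\iota$, the intermediate value theorem gives $t$ with $|t|\le\delta_k$ and $\nu t+\psi_k'(s+t)=0$.

When the server sends $x$, the channel takes $s=\langle u,x\rangle$ and delivers $x'=x+tu$, using the smallest such $t$. Then $\nabla f_k(x')=\nu x$, whatever $u$ is. So if $u$ is uniform on the sphere, $\hat w$ is independent of $u$.

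The mean of the $\psi_k'$ is at most $\Phi+\iota$ in absolute value. Hence $\|\nabla f(\hat w)\|\ge\Phi$ whenever $\|\hat w\|\ge(2\Phi+\iota)/\nu$. For any smaller $\hat w$, use $\langle u,\nabla f(\hat w)\rangle\ge(1-\xi)\Phi-L|\langle u,\hat w\rangle|$ and $\mathbb E_u|\langle u,\hat w\rangle|\le\|\hat w\|/\sqrt d$. Combining the two cases,

$$
\mathbb E\|\nabla f(\hat w)\|\ge(1-\xi)\Phi-\frac{L(2\Phi+\iota)}{\nu\sqrt d}.
$$

This exceeds $\Phi'$ for small $\xi$ and large $d$. Jensen's inequality gives the claim for some $u$. ∎

### E. A Hard Chain

Let $\mathcal U$ be a maximal set of points on the sphere of radius 10 in $\mathbb R^{d'}$ whose mutual distances exceed 10. The usual bound on the measure of spherical caps gives $|\mathcal U|\ge\exp(\Omega(d'))$. Fix $u_1,\dots,u_T\in\mathcal U$. For $x=(x_1,\dots,x_T)\in(\mathbb R^{d'})^T$, put $\rho_t=\|x_t-u_t\|$.

Fix the following smooth functions on $[0,\infty)$, with $\zeta$ nonincreasing and the others nondecreasing:

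- $q=0$ on $[0,1]$ and $q=1$ on $[2,\infty)$.
- $\zeta=1$ near 0 and $\zeta=0$ on $[1,\infty)$.
- $\beta=0$ on $[0,3]$, $\beta'\ge1$ on $[4,22]$, and $\beta$ is constant on $[23,\infty)$.
- $\varphi=0$ on $[0,11]$ and $\varphi'=1$ on $[12,\infty)$.
- $\omega$ is constant near 0, $\omega=0$ on $[5,\infty)$, and $\omega'\ge1+\sup\beta\cdot\sup|\zeta'|\cdot\sup(q^2)'$ on $[1,4]$.

Define

$$
F_0=\sum_{t=1}^T\big(\omega(\rho_t)+\varphi(\|x_t\|)\big),\qquad F_t=\zeta(\Sigma_t)\beta(\rho_t),\quad\Sigma_t=\sum_{s<t}q(\rho_s)^2,\qquad F=\sum_{t=0}^TF_t.
$$

**Lemma 3.** *The following hold with absolute constants.*

*(i) $F_0$ has bounded Hessian. The sum of any subset of $F_1,\dots,F_T$ has bounded gradient and bounded Hessian. Also $F(0)-\inf F=O(T)$.*

*(ii) If $\rho_T>1$, then $\|\nabla F(x)\|\ge1$.*

*(iii) If $\rho_t>5$ for all $t>n$, then the terms $\omega(\rho_t)$ with $t>n$ and the terms $F_t$ with $t>n+1$ vanish near $x$.*

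*Proof.* (i) The Hessian of $F_0$ is block diagonal with bounded blocks. For $t\ge1$, $F_t$ is supported in the closed set $\{\rho_t\ge3,\ \rho_s\le2\text{ for all }s<t\}$. These sets are pairwise disjoint, so it suffices to treat a single $F_t$.

On the support of $F_t$ we have $\Sigma_t\le1$, so $\|\nabla\Sigma_t\|^2\le4\sup(q')^2\,\Sigma_t$ is bounded. The matrix $\nabla^2\Sigma_t$ is block diagonal and bounded. The product rule then bounds $\nabla F_t$ and $\nabla^2F_t$. Finally, $F(0)=\beta(10)$ and $F\ge T\omega(0)$.

(ii) Let $t$ be the first index with $\rho_t>1$. Then $\Sigma_t=0$, and

$$
\nabla_{x_t}F=\Big[\omega'(\rho_t)+\beta'(\rho_t)+(q^2)'(\rho_t)\sum_{s>t}\zeta'(\Sigma_s)\beta(\rho_s)\Big]\frac{x_t-u_t}{\rho_t}+\varphi'(\|x_t\|)\frac{x_t}{\|x_t\|}.
$$

The sum has at most one nonzero term, and $(q^2)'(\rho_t)=0$ for $\rho_t\ge2$. So the bracket is always nonnegative, and it is at least 1 when $\rho_t\le22$. If $\rho_t>22$, then $\|x_t\|>12$ and $\varphi'(\|x_t\|)=1$.

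Whenever $\varphi'(\|x_t\|)>0$, we have $\|x_t\|>10=\|u_t\|$, so the two unit vectors in the display have positive inner product. Hence $\|\nabla_{x_t}F\|\ge1$.

(iii) This holds because $\omega=0$ on $[5,\infty)$, and because $\rho_{n+1}>2$ forces $\Sigma_t\ge1$ for $t>n+1$. ∎

### F. Proof of Theorem 4

*Step 1: one chain for each capacity scale.* Take $w_0=0$. Let $n_0=\lfloor K\epsilon/M\rfloor+1$, which is at most $K/2$. For each $j\ge0$ with $2^jn_0\le K/2$, put

$$
n_j=2^jn_0,\qquad\alpha_j=\frac{n_j}K,\qquad\mathcal W_j=\{1,\dots,n_j\},\qquad T_j=2^j\Big\lceil\frac{32\alpha_0L\Delta}{\epsilon}\Big\rceil.
$$

Since $\alpha_0>\epsilon/M\ge\epsilon/(L\Delta)$, we have $32\alpha_jL\Delta/\epsilon\le T_j\le33\alpha_jL\Delta/\epsilon$.

Let $H'=\sum_j\alpha_j/C_{n_j}$ and $\pi_j=\alpha_j/(C_{n_j}H')$, so that $\sum_j\pi_j=1$. Split the sum in (7) at the indices $n_j$. The last $n_j$ exceeds $K/4$, and therefore $H\le4H'$.

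Chain $j$ has length $2T_j$ and acts on its own coordinates $x^{(j)}$. All hidden points $u_{j,t}$ are independent and uniform on $\mathcal U$. We have $\sum_j2T_j\le66L\Delta/\epsilon$, so the assumption on $d$ lets us choose $d'$ with

$$
|\mathcal U|\ge4(Q+1)\sum_j2T_j.
$$

Any remaining coordinates are unused.

Let $\gamma_j^2=c_1\epsilon\pi_j$ and $\ell_j=c_2\gamma_j/(\alpha_jL)$, and define

$$
f_k(x)=\sum_j\gamma_j\ell_j\Big[F^{(j)}_0+\frac{\mathbf 1\{k\in\mathcal W_j\}}{\alpha_j}\sum_{t\ge2\text{ even}}F^{(j)}_t+\frac{\mathbf 1\{k\notin\mathcal W_j\}}{1-\alpha_j}\sum_{t\text{ odd}}F^{(j)}_t\Big]\big(x^{(j)}/\ell_j\big).
$$

Then $f=\sum_j\gamma_j\ell_jF^{(j)}(x^{(j)}/\ell_j)$. Lemma 3(i) gives three bounds:

- Each $f_k$ has smoothness constant $O(\max_j\gamma_j/(\alpha_j\ell_j))=O(L/c_2)$.
- The initial gap is $O(\sum_j\gamma_j\ell_jT_j)=O(c_1c_2\Delta)$.
- The dissimilarity is $O(\sum_j\gamma_j^2/\alpha_j)=O(c_1M)$, because the terms $F_0^{(j)}$ are common to all clients.

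Choosing $c_2$ large and then $c_1$ small makes every such instance admissible.

*Step 2: progress requires messages.* Suppose that $n$ messages so far have had an addressee in $\mathcal W_j$. In chain $j$, give the members of $\mathcal W_j$ the *level* $2n$. Give the other clients and the server the level $2n+1$.

Consider a truncated run, stopped if it exceeds $Q$ evaluations. In this run, each gradient is computed after deleting, in every chain, all terms $\omega(\rho_t)$ and $F_t$ whose index $t$ exceeds the client's level. Call a query or the output *lucky* if, in some chain, it has $\rho_t\le5$ (after scaling by $\ell_j$) for an index $t$ above its level.

Fix $(j,t)$ and let $n=\lfloor t/2\rfloor$, counting the start as message 0. Before the $n$-th message to $\mathcal W_j$, all levels are below $t$, so no answer involves $u_{j,t}$. After that message, the only queries that can have level below $t$ are those made by members of $\mathcal W_j$ in response to it. Their answers do not involve $u_{j,t}$ either.

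Thus the at most $Q+1$ points produced at a level below $t$ are independent of $u_{j,t}$. Each is within distance 5 of at most one element of $\mathcal U$ in block $(j,t)$. By a union bound, with probability at least $3/4$ nothing is lucky.

By parity, a client at level $n'$ does not hold $F_{n'+1}$. Lemma 3(iii) then shows that a query that is not lucky receives the same answer in the truncated run and in the true run. So when nothing is lucky, the two runs coincide.

Let $\mathcal J$ be the set of $j$ for which at least $T_j$ messages have an addressee in $\mathcal W_j$. For $j\notin\mathcal J$, the server's final level is below $2T_j$. When nothing is lucky, Lemma 3(ii) therefore gives

$$
\|\nabla f(\hat w)\|^2\ge c_1\epsilon\sum_{j\notin\mathcal J}\pi_j.\tag{14}
$$

*Step 3: messages require airtime.* Sort the messages by decreasing cost. For $j\in\mathcal J$, each of the first $T_j$ messages costs at least $d/C_{n_j}$. Charge to chain $j$ the positions $T_{j-1}+1,\dots,T_j$, with $T_{-1}=0$. These ranges are disjoint, and each has at least $T_j/2$ elements. The airtime is therefore at least

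$$
\frac d2\sum_{j\in\mathcal J}\frac{T_j}{C_{n_j}}\ge16\,\frac{dL\Delta}{\epsilon}H'\sum_{j\in\mathcal J}\pi_j\ge4N_\epsilon\sum_{j\in\mathcal J}\pi_j.
$$

By Markov's inequality, the airtime is at most $2N_\epsilon$ with probability at least $1/2$. On that event, $\sum_{j\in\mathcal J}\pi_j\le1/2$. With (14), we get $\|\nabla f(\hat w)\|^2\ge c_1\epsilon/2$ with probability at least $1/4$. Hence some choice of the hidden points has $\mathbb E\|\nabla f(\hat w)\|^2\ge c_1\epsilon/8$. ∎

*The lower bound in Remark 1.* Let $K\ge2$ and $\sigma_G>0$, let the weights be uniform, and let tier $j$ attain $\mu$. Choose a set $\mathcal W$ of $\min\{Ka_j,\lfloor K/2\rfloor\}$ clients from this tier. Its fraction $\alpha=|\mathcal W|/K$ satisfies $a_j/3\le\alpha\le1/2$, and it receives fewer than $T=\lceil R/2^j\rceil$ messages.

Use a single chain of length $2T$ with $\gamma^2=c_1\alpha L\Delta/T$. The checks of Step 1 succeed once $R\ge2^j\max\{1,L\Delta/\sigma_G^2\}$. Step 2 then gives, for large $d$,

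$$
\mathbb E\|\nabla f(\hat w)\|^2\ge\tfrac34\gamma^2=\Omega(\mu L\Delta/R).\qquad∎
$$
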